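\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assm}{Assumption}
\renewcommand{\theassm}{\Alph{assm}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\BM}{\mathrm{BM}}
\newcommand{\cc}{\mathrm{cc}}

\begin{document}

\title{\bf Strong Consistency of Multivariate Initial Sequence Estimators for MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Initial sequence estimators assess Monte Carlo error in reversible Markov chains by adding sample auto-covariances until a data-driven rule stops the sum. Banerjee and Vats introduced a fast multivariate version, the covariance-correlation estimator, and proved that it is asymptotically conservative. We prove that it converges almost surely to the true covariance matrix, under weaker assumptions and from any initial distribution. The same holds for Geyer's initial positive sequence estimator, for the determinant-based estimator of Dai and Jones, and for two parallel-chain estimators. No mixing rate is required, and for geometrically ergodic chains two moments suffice. We also bound the truncation time. It is at most $n^{1/2+o(1)}$, where the exponent $1/2$ is optimal, and it is at most a power of $\log n$ under geometric ergodicity.
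\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) estimate should come with a measure of its simulation error. Let $\{X_t\}_{t\ge1}$ be an ergodic Markov chain on $\mathcal X$ with invariant distribution $\pi$, let $g:\mathcal X\to\mathbb R^d$, and estimate $\theta=\E_\pi g$ by $\bar g_n=n^{-1}\sum_{t=1}^n g(X_t)$. The error is described by the central limit theorem (CLT)
\begin{equation}\label{eq:clt}
\sqrt n(\bar g_n-\theta)\overset{d}{\to}\mathrm N_d(0,\Sigma),\qquad \Sigma=\sum_{j=-\infty}^\infty\zeta_j,
\end{equation}
where $\zeta_j$ is the stationary lag-$j$ auto-covariance matrix of $\{g(X_t)\}$. Confidence regions and effective sample sizes both require an estimator of $\Sigma$.

Batch-means and spectral variance estimators are strongly consistent when their tuning parameters grow at a suitable rate \citep{jones2006,flegal2010,vats2018,vats2019}. For reversible chains, the initial sequence estimator (ISE) of \citet{geyer1992} avoids tuning. It adds pairs of sample auto-covariances for as long as the pair sums are positive. \citet{kosorok2000} and \citet{dai2017} gave multivariate versions. To reduce their cost, \citet{banerjee2024} proposed the covariance-correlation ISE (CC-ISE), which takes marginal variances from the ISE and correlations from batch-means.

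The guarantees in these four papers are one-sided. They exclude asymptotic underestimation, but give no bound on overestimation. Both \citet{berg2023} and \citet{banerjee2024} point out that strong consistency of the ISE had not been established. \citet{berg2023} constructed a different estimator, by moment least squares, which is strongly consistent for geometrically ergodic reversible chains and square-integrable $g$; see \citet{song2023} for its multivariate form.

We prove strong consistency of the initial sequence estimators themselves. Our conditions cover both the setting of the main theorem of \citet{banerjee2024} and that of \citet{berg2023}. Section~\ref{sec:ise} treats the estimators of \citet{geyer1992} and \citet{dai2017} and bounds their truncation times. Section~\ref{sec:cc} contains the main result, on the CC-ISE. Section~\ref{sec:examples} examines the truncation time in two examples, and Section~\ref{sec:parallel} treats parallel chains.

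The proof has two parts. The first shows that truncated sums of sample auto-covariances converge uniformly over a long range of truncation points. It uses forward and backward martingales, an idea of \citet{lyons1988}; see \citet{longla2017} for a discrete-time version and \citet{atchade2011} for martingale approximations of quadratic forms of Markov chains. The second shows that the stopping rule acts within this range. Geyer motivated his rule as detecting the lag at which the auto-covariances sink into noise. We prove that noise of size $n^{-1/2}$ is present in every short run of lags, using a decoupling inequality as in \citet{costello2006}.

\section{Initial Sequence Estimators}\label{sec:ise}

\subsection{Univariate and Multivariate Estimators}

The following conditions are in force throughout. The $\sigma$-field on $\mathcal X$ is countably generated. The transition kernel $P$ is $\pi$-reversible and Harris ergodic, that is, irreducible, aperiodic and positive Harris recurrent. Further, $\E_\pi\|g\|^2<\infty$, and the series in \eqref{eq:clt} converges to a positive-definite matrix $\Sigma$. The CLT then holds \citep{kipnis1986}. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

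Put $Z_i=\zeta_{2i}+\zeta_{2i+1}$ and $\Sigma_m=-\zeta_0+2\sum_{i=0}^mZ_i$. The sample auto-covariances are
\[
\hat\zeta_{j;n}=\frac1n\sum_{t=1}^{n-j}(g(X_t)-\bar g_n)(g(X_{t+j})-\bar g_n)^\top .
\]
Let $\hat Z_{i;n}$ be the symmetric part of $\hat\zeta_{2i;n}+\hat\zeta_{2i+1;n}$, and for $0\le m\le\lfloor n/2-1\rfloor$ let
\[
\hat\Sigma_{m;n}=-\hat\zeta_{0;n}+2\sum_{i=0}^m\hat Z_{i;n}.
\]
When $d=1$ we write $\gamma$, $\Gamma$ and $\sigma^2$ for $\zeta$, $Z$ and $\Sigma$. In this case let $k_n$ be the largest $m\ge0$ such that $\hat\Gamma_{i;n}>0$ for $1\le i\le m$. The initial positive sequence estimator is $\hat\sigma^2_\ISE=\hat\Sigma_{k_n;n}$. It is the largest of Geyer's three estimators, since his monotone and convex versions lower the retained terms.

For general $d$, let $s_n$ be the first $m$ for which $\hat\Sigma_{m;n}$ is positive-definite. Let $t_n$ be the largest $m\ge s_n$ such that $\det\hat\Sigma_{i;n}>\det\hat\Sigma_{i-1;n}$ for $s_n<i\le m$. The multivariate ISE (mISE) of \citet{dai2017} is $\hat\Sigma_\ISE=\hat\Sigma_{t_n;n}$.

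For stationary chains, \citet[Theorem~3.2]{geyer1992} and \citet[Theorem~2]{dai2017} proved that, with probability 1,
\[
\liminf_{n\to\infty}\hat\sigma^2_\ISE\ge\sigma^2
\qquad\text{and}\qquad
\liminf_{n\to\infty}\det\hat\Sigma_\ISE\ge\det\Sigma .
\]
\citet[Proposition~1]{banerjee2024} showed that $t_n\to\infty$ when the $Z_i$ are positive-definite, and left its rate of growth open.

\subsection{Consistency and Truncation Times}

Let $S_t=\sum_{s=1}^t(g(X_s)-\theta)$.

\begin{assm}\label{assm:A}
At least one of the following holds.
\begin{enumerate}[(i)]
\item For some $\alpha\in(1/2,1)$, the stationary chain satisfies, with probability 1,
\begin{equation}\label{eq:increments}
\max\bigl\{\|S_t-S_s\|:0\le s<t\le n,\ t-s\le n^\alpha\bigr\}=o\bigl(\sqrt n/\log^2n\bigr).
\end{equation}
\item The chain is geometrically ergodic. In this case $\alpha$ denotes any number in $(1/2,1)$.
\end{enumerate}
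\end{assm}

The functional CLT of \citet{kipnis1986} already makes the maximum in \eqref{eq:increments} $o(\sqrt n)$ in probability. Condition (i) asks for an almost sure bound that is better by a logarithmic factor. It follows from a strong invariance principle with a very weak rate, and it can also be checked from moments and auto-covariances alone.

\begin{proposition}\label{prop:sufficient}
Each of the following implies \eqref{eq:increments} for every $\alpha\in(1/2,1)$.
\begin{enumerate}[(a)]
\item There are a standard $d$-dimensional Brownian motion $B$ and an increasing function $\kappa(n)=o(\sqrt n/\log^2n)$ such that, with probability 1,
\begin{equation}\label{eq:sip}
\|S_n-\Sigma^{1/2}B(n)\|=O(\kappa(n)).
\end{equation}
\item $\E_\pi\|g\|^{p}<\infty$ for some $p>2$, and $\sum_{i\ge2}\tr(Z_i)\log^7i<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{pf:sufficient}.
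\end{proof}

For comparison with (b), finiteness of $\Sigma$ is the condition $\sum_i\tr(Z_i)<\infty$.

\begin{theorem}\label{thm:ise}
Under Assumption~\ref{assm:A}, for every initial distribution, the following hold with probability 1.
\begin{enumerate}[(a)]
\item $\hat\Sigma_\ISE\to\Sigma$, and when $d=1$, $\hat\sigma^2_\ISE\to\sigma^2$.
\item The truncation times $t_n$ and $k_n$ are $O(\sqrt n\log^{13}n)$.
\item If the chain is geometrically ergodic, then $t_n$ and $k_n$ are $O(\log^{19}n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:ise}.
\end{proof}

\section{Covariance-Correlation ISE}\label{sec:cc}

Write $\Sigma=L\mathcal RL$, where $L$ is the diagonal matrix of marginal standard deviations and $\mathcal R$ is a correlation matrix. Given a batch size $b_n$, let $a_n=\lfloor n/b_n\rfloor$ and let $\tilde g_1,\dots,\tilde g_{a_n}$ be the means of consecutive batches of that size. The batch-means estimator is
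\[
\hat\Sigma_\BM=\frac{b_n}{a_n-1}\sum_{k=1}^{a_n}(\tilde g_k-\bar g_n)(\tilde g_k-\bar g_n)^\top .
\]
Let $\hat{\mathcal R}_\BM$ be its correlation matrix, and let $\hat L_\ISE$ be the diagonal matrix of square roots of the $d$ marginal ISEs. The CC-ISE is
\[
\hat\Sigma_\cc=\hat L_\ISE\hat{\mathcal R}_\BM\hat L_\ISE .
\]
The result that we improve is the following.

\begin{theorem}[{\citealp[Theorem~2]{banerjee2024}}]\label{thm:bv}
Let the chain be stationary and satisfy \eqref{eq:sip} for a positive increasing function $\kappa$. Let $b_n$ be deterministic, with $b_n$ and $n/b_n$ increasing to infinity, $\sum_n(b_n/n)^c<\infty$ for some $c\ge1$, and $\kappa^2(n)\log n/b_n\to0$. Then, with probability 1,
\[
\liminf_{n\to\infty}\det\hat\Sigma_\cc\ge\det\Sigma
\qquad\text{and}\qquad
\liminf_{n\to\infty}|(\hat\Sigma_\cc)_{ij}|\ge|\Sigma_{ij}|\quad\text{for all }i,j .
\]
\end{theorem}

We need less from the batch size. In particular, it may grow arbitrarily slowly.

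\begin{assm}\label{assm:B}
The batch size, which may depend on the data, satisfies $b_n\to\infty$ and $b_n=O(n^\alpha)$ with probability 1, where $\alpha$ is as in Assumption~\ref{assm:A}.
\end{assm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{assm:A} and \ref{assm:B}, for every initial distribution,
\[
\lim_{n\to\infty}\hat\Sigma_\cc=\Sigma\qquad\text{with probability 1}.
\]
The hypotheses of Theorem~\ref{thm:bv} imply Assumptions~\ref{assm:A} and \ref{assm:B}.
\end{theorem}

\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

\begin{remark}
Lower bounds on the determinant and the entries do not determine the coverage of a confidence ellipsoid, because enlarging $L$ need not enlarge $L\mathcal RL$ in the positive-definite order. Theorem~\ref{thm:main} and Slutsky's theorem show that
\[
\{\mu:n(\bar g_n-\mu)^\top\hat\Sigma_\cc^{-1}(\bar g_n-\mu)<\chi^2_{d,0.95}\}
\]
has limiting coverage exactly $0.95$. The estimated effective sample size per iteration, $(\det\hat\zeta_{0;n}/\det\hat\Sigma_\cc)^{1/d}$, also converges almost surely to its population value.
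\end{remark}

\begin{remark}
\citet{banerjee2024} implement the CC-ISE with $b_n\propto n^{1/3}$, following \citet{liu2022}. Theorem~\ref{thm:bv} covers this choice only if $\kappa(n)=o(n^{1/6})$. Assumption~\ref{assm:B} always covers it, and it allows an estimated proportionality constant that stays bounded away from zero and infinity. Theorem~\ref{thm:main} also removes stationarity, which those authors list as an open problem.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Vector Autoregressive Process}

Let $X_t=\Phi X_{t-1}+\epsilon_t$ with independent $\mathrm N_d(0,\Omega)$ errors, where $\Omega$ is positive-definite, $\Phi\Omega$ is symmetric and $\Phi$ has spectral norm less than 1. Take $g(x)=x$. This reversible chain is a benchmark in \citet{dai2017} and \citet{banerjee2024}. From simulations with $n\le5\times10^5$, the latter suggest that $t_n$ grows polynomially in $n$.

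The chain is geometrically ergodic \citep{tjostheim1990}, so Theorem~\ref{thm:ise}(c) shows that polynomial growth cannot persist. The cost $O(d^2nt_n+d^3t_n)$ of the mISE is therefore almost linear in $n$. This is an asymptotic statement, and it does not contradict the running times that they report.

\subsection{A Slowly Mixing Chain}

Polynomial growth does occur without geometric ergodicity. Fix $\beta>1$ and let $\mathcal X=(0,1)\times\{-1,1\}$. From $(x,y)$ the chain stays put with probability $1-x$. Otherwise it draws a new $x$ from the density $(\beta+1)x^\beta$ and an independent fair sign $y$. The chain is Harris ergodic, and it is reversible with respect to the density $\beta x^{\beta-1}$ times a fair sign. For $g(x,y)=y$ we have $P^jg(x,y)=y(1-x)^j$, so $\gamma_j$ is of order $j^{-\beta}$. Assumption~\ref{assm:A} holds by Proposition~\ref{prop:sufficient}(b).

\begin{proposition}\label{prop:sharp}
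For the stationary version of this chain, with probability 1,
\[
t_n=k_n\ge\lfloor n^{1/(2\beta)}/\log n\rfloor\qquad\text{for all large }n .
\]
Hence the exponent $1/2$ in Theorem~\ref{thm:ise}(b) cannot be lowered.
\end{proposition}

\begin{proof}
See Appendix~\ref{pf:sharp}.
\end{proof}

\section{Parallel Chains}\label{sec:parallel}

Run a fixed number $M\ge2$ of independent chains with kernel $P$, each for $n$ steps. Let $\bar g^{(m)}$ be the mean of the $m$th chain and let $\bar{\bar g}$ be the overall mean. \citet{banerjee2024} consider two ways of pooling the auto-covariances of a scalar component.

The first, due to \citet{agarwal2022}, centers every chain at $\bar{\bar g}$ and averages the resulting auto-covariances. The second is based on STAN \citep{carpenter2017}. It averages the ordinary sample auto-covariances and adds $(\widehat B-\widehat W)/n$ at each lag, where $\widehat B=n(M-1)^{-1}\sum_m(\bar g^{(m)}-\bar{\bar g})^2$ and $\widehat W$ is the average within-chain sample variance. Applying the positive sequence rule to each component gives diagonal matrices of standard deviations, $\hat L_{\text{G-ISE}}$ and $\hat L_{\text{STAN-ISE}}$.

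Let $\hat{\mathcal R}_{\text{G-BM}}$ be the correlation matrix of the pooled batch-means estimator of \citet{gupta2020},
\[
\frac{b_n}{a_nM-1}\sum_{m=1}^M\sum_{k=1}^{a_n}(\tilde g_k^{(m)}-\bar{\bar g})(\tilde g_k^{(m)}-\bar{\bar g})^\top .
\]
Set $\hat\Sigma_{\text{G-cc}}=\hat L_{\text{G-ISE}}\hat{\mathcal R}_{\text{G-BM}}\hat L_{\text{G-ISE}}$, and define $\hat\Sigma_{\text{STAN-cc}}$ in the same way. \citet[Corollary~1]{banerjee2024} prove a lower bound for the limiting determinant of the first estimator, and study the second by simulation.

\begin{corollary}\label{cor:parallel}
Under Assumptions~\ref{assm:A} and \ref{assm:B}, for any initial distributions of the $M$ independent chains, $\hat\Sigma_{\textup{G-cc}}\to\Sigma$ and $\hat\Sigma_{\textup{STAN-cc}}\to\Sigma$ with probability 1.
\end{corollary}

\begin{proof}
See Appendix~\ref{pf:parallel}.
\end{proof}

\section{Discussion}

Under Assumption~\ref{assm:A}, the overestimation that earlier theory allowed for initial sequence estimators disappears in the limit. The CC-ISE and the more expensive mISE converge to the same matrix, so the choice between them can rest on cost and finite-sample behavior.

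We have not shown that Assumption~\ref{assm:A} can be dropped, and we know of no counterexample. The remaining case consists of chains that are not geometrically ergodic and whose sums over short stretches come within a factor $\log^2n$ of $\sqrt n$ infinitely often. The assumption is needed only for the uniform convergence of truncated sums; the lower bound on the noise holds without it. We have not tried to optimize the powers of $\log n$.

\appendix
\section{Preliminary Results}

Except in Appendix~\ref{sec:start}, the chain in this appendix is stationary and indexed by $\mathbb Z$. Let $\F_r=\sigma(X_t:t\le r)$ and $\G_r=\sigma(X_t:t\ge r)$. The integer $N$ runs over powers of two, and statements about $n$ are obtained by taking $N/4<n\le N/2$. ``Eventually'' means for all large $N$ or $n$, with probability 1. Order symbols for random quantities hold with probability 1. A collection depending on $N$ is \emph{polynomial} if it has a deterministic index set of size at most a fixed power of $N$. The constant $C$ may change from line to line.

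We use two standard inequalities repeatedly. First, a square-integrable martingale with differences $\xi_r$ satisfies \citep[Theorem~2.1]{bercu2008}
\begin{equation}\label{eq:bt}
\Pr\Bigl(\Bigl|\sum_r\xi_r\Bigr|\ge x,\ \sum_r\bigl(\xi_r^2+\E[\xi_r^2\mid\text{past}]\bigr)\le y\Bigr)\le2e^{-x^2/(2y)} .
\end{equation}
We call the second sum the \emph{variation} of the martingale. Second, by the Rademacher--Menshov inequality, if any variables $\xi_t$ satisfy $\E(\sum_{t\in I}\xi_t)^2\le c|I|$ for all intervals $I\subset[1,\ell]$, then
\begin{equation}\label{eq:rm}
\E\max_I\Bigl(\sum_{t\in I}\xi_t\Bigr)^2\le Cc\,\ell\log^2(2\ell).
\end{equation}

\subsection{Martingale Expansions}

Fix $v\in\mathbb R^d$. Let $h=v^\top(g-\theta)$ and $Y_t=h(X_t)$, and let $\gamma_j$, $\Gamma_i$ and $\sigma^2$ refer to $h$. Then $\gamma_j=\int\lambda^j\nu(d\lambda)$ for a finite measure $\nu$ on $(-1,1)$ \citep{haggstrom2007}. In particular $\|P^jh\|_2\to0$. The ergodic theorem gives $Y_n=o(\sqrt n)$. Put
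\[
W_t=\tfrac12(Y_t+Y_{t+1}),\qquad f_j=\tfrac12P^j(h+Ph).
\]
Averaging neighbors removes the effect of spectrum near $-1$:
\begin{equation}\label{eq:fj}
\|f_j\|_2^2=\frac14\int\lambda^{2j}(1+\lambda)^2\nu(d\lambda)\le\frac{\Gamma_j}2,
\qquad\text{so}\qquad\sum_{j\ge0}\|f_j\|_2^2<\infty .
\end{equation}
Define $\delta_0(x,y)=\frac12(h(y)-Ph(x))$ and $\delta_j(x,y)=f_{j-1}(y)-f_j(x)$ for $j\ge1$. Let
\[
D_{r,j}=\delta_j(X_r,X_{r+1}),\qquad\tilde D_{r,j}=\delta_j(X_{r+1},X_r).
\]
Then $\E[D_{r,j}\mid\F_r]=0$, and by reversibility $\E[\tilde D_{r,j}\mid\G_{r+1}]=0$. Telescoping gives
\begin{align}
W_t&=f_{t-u}(X_u)+\sum_{r=u}^tD_{r,t-r}, && u\le t,\label{eq:forward}\\
W_s&=f_{u-1-s}(X_u)+\sum_{r=s}^{u-1}\tilde D_{r,r-s}, && u>s.\label{eq:backward}
\end{align}
For $j\ge1$ we have $\E D_{r,j}^2=\|f_{j-1}\|_2^2-\|f_j\|_2^2$. Summation by parts and \eqref{eq:fj} show that
\[
e_r=\sum_{j\ge0}(j+1)\bigl(D_{r,j}^2+\E[D_{r,j}^2\mid X_r]\bigr)
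\]
is an integrable function of $(X_r,X_{r+1})$.

\begin{lemma}\label{lem:mart}
Consider a polynomial collection of arrays $(c_{r,j})$, $1\le r\le N$, $0\le j<N$, with each $c_{r,j}$ measurable with respect to $\F_r$. Suppose that eventually all $|c_{r,j}|$ are at most a deterministic number $\eta_N>0$. Then eventually every array in the collection satisfies
\[
\Bigl|\sum_{r,j}c_{r,j}D_{r,j}\Bigr|\le C\eta_N\sqrt N\log N ,
\]
where $C$ does not depend on the sequence $\eta_N$. The same holds for $\tilde D_{r,j}$ with $\G_{r+1}$-measurable coefficients.
\end{lemma}

\begin{proof}
Clip the coefficients to $[-\eta_N,\eta_N]$; eventually this changes nothing. The terms $\sum_jc_{r,j}D_{r,j}$ are then martingale differences. By Cauchy--Schwarz, their variation is at most $\eta_N^2(1+\log N)\sum_{r\le N}e_r$. By the ergodic theorem, this is eventually at most $C\eta_N^2N\log N$. Now apply \eqref{eq:bt}, a union bound and the Borel--Cantelli lemma. Reversing time gives the last statement.
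\end{proof}

As a first application,
\begin{equation}\label{eq:fourier}
\max_{k\le n}\ \sup_\omega\Bigl|\sum_{t=1}^kW_te^{\mathrm it\omega}\Bigr|=O(\sqrt n\log n).
\end{equation}
To see this, use \eqref{eq:forward} with $u=1$. The terms $f_{t-1}(X_1)$ contribute $O(\sqrt n)$, because $\sum_jf_j(X_1)^2<\infty$. Lemma~\ref{lem:mart} bounds the rest for all $k$ and all $\omega$ in a grid of mesh $N^{-2}$. The derivative in $\omega$ of the sum in \eqref{eq:fourier} is $O(N^2)$, which covers the other frequencies. Taking $\omega=0$ and using $Y_n=o(\sqrt n)$ gives
\begin{equation}\label{eq:S}
\max_{k\le n}\|S_k\|=O(\sqrt n\log n).
\end{equation}

\subsection{Products at Distant Lags}

A \emph{region of width $\ell$} is a set $R\subset\{(s,t):1\le s<t\le N,\ t-s\le\ell\}$ whose sections $R_t=\{s:(s,t)\in R\}$ are intervals of integers, possibly empty. The set $R(m)=\{(s,t)\in R:t-s\ge m\}$ is again a region.

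If the chain is geometrically ergodic, then $P$ has norm at most some $\rho\in(0,1)$ on the centered functions in $L^2(\pi)$ \citep{roberts1997,kontoyiannis2012}. By the Markov property,
\begin{equation}\label{eq:gap}
|\mathrm{Cov}(U,V)|\le\rho^j\|U\|_2\|V\|_2,\qquad U\in L^2(\F_r),\quad V\in L^2(\G_{r+j}).
\end{equation}
In this case we set $q=\lceil10\log N/\log(1/\rho)\rceil$.

\begin{lemma}\label{lem:regions}
Let Assumption~\ref{assm:A} hold, and take a polynomial collection of deterministic regions of width $\ell=O(N^\alpha)$. There are finite constants $\epsilon_m\to0$ such that, with probability 1,
\begin{equation}\label{eq:regions}
\limsup_{N\to\infty}\frac1N\max_R\Bigl|\sum_{(s,t)\in R(m)}W_sW_t\Bigr|\le\epsilon_m\qquad\text{for all }m\ge1 .
\end{equation}
Under Assumption~\ref{assm:A}(ii) we also have, for both $V=W$ and $V=Y$,
\begin{equation}\label{eq:long}
\max_R\Bigl|\sum_{(s,t)\in R(2q)}V_sV_t\Bigr|=O(\sqrt{N\ell}\log^4N).
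\end{equation}
\end{lemma}

\begin{proof}[Proof under Assumption~\ref{assm:A}(i)]
Fix $m$ and $\varepsilon>0$, write $R$ for $R(m)$, and let $\eta=\varepsilon\sqrt N/\log^2N$. By \eqref{eq:increments}, eventually $|\sum_{s\in I}W_s|\le\eta$ for every interval $I\subset[1,N]$ of at most $\ell$ integers. The upper level sets of a monotone sequence are intervals. So for such $I$,
\begin{equation}\label{eq:abel}
\Bigl|\sum_{s\in I}w_sW_s\Bigr|\le\eta\max_sw_s\qquad\text{if $(w_s)$ is nonnegative and monotone.}
\end{equation}

For each $(s,t)\in R$, average \eqref{eq:forward} over $u=s+1,\dots,t$. This gives
\begin{equation}\label{eq:split}
\sum_RW_sW_t=\sum_{r\le t}D_{r,t-r}\sum_{s\in R_t,\,s<r}\frac{r-s}{t-s}W_s
+\sum_{u\le t}f_{t-u}(X_u)\sum_{s\in R_t,\,s<u}\frac{W_s}{t-s}.
\end{equation}
The coefficient of $D_{r,t-r}$ is $\F_r$-measurable, and by \eqref{eq:abel} it is eventually bounded by $\eta$. By Lemma~\ref{lem:mart}, the first term of \eqref{eq:split} is $o(N)$.

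For the second term, define functions on $\mathcal X$ by
\[
\bar f_j=\sum_{i=0}^j|f_i|,\qquad
H_m=\sum_{i,j\ge0,\ i+j+1\ge m}\frac{|f_if_j|}{i+j+1},\qquad
G_\lambda=\sum_{j\ge0}\frac{|f_j|\bar f_j}{j+1}\mathbf 1\{\bar f_j>\lambda\}.
\]
Hilbert's inequality gives $H_1\le4\sum_jf_j^2$, which is integrable by \eqref{eq:fj}. Also $G_\lambda\le2H_1$. By dominated convergence, $\E_\pi H_m\to0$ as $m\to\infty$ and $\E_\pi G_\lambda\to0$ as $\lambda\to\infty$. Split $f_j=f_j'+f_j''$ with $f_j'=f_j\mathbf 1\{\bar f_j\le\eta\}$, so that $\sum_j|f_j'|\le\eta$.

By \eqref{eq:abel}, the inner sum in the second term of \eqref{eq:split} has absolute value at most $\eta/(t-u+1)$. The contribution of $f''$ is therefore at most $\sum_{u=1}^NG_\eta(X_u)$ in absolute value. Since $\eta\to\infty$, the ergodic theorem applied to $G_\lambda$ for each fixed $\lambda$ shows that this is $o(N)$.

In the contribution of $f'$, expand $W_s$ by \eqref{eq:backward}. The result is
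\[
\sum_u\sum_{\substack{(s,t)\in R\\ s<u\le t}}\frac{f'_{t-u}(X_u)f_{u-1-s}(X_u)}{t-s}
+\sum_{s\le r}\tilde D_{r,r-s}\sum_{u>r}\ \sum_{t\ge u:\,(s,t)\in R}\frac{f'_{t-u}(X_u)}{t-s}.
\]
Since $t-s=(t-u)+(u-1-s)+1\ge m$, the first sum is at most $\sum_{u=1}^NH_m(X_u)$ in absolute value. In the second, the coefficient of $\tilde D_{r,r-s}$ is $\G_{r+1}$-measurable and is bounded by $\sum_{s<u\le N}\eta/(u-s)\le\eta(1+\log N)$. By Lemma~\ref{lem:mart}, the second sum is eventually at most $C\varepsilon N$ in absolute value.

All these bounds are uniform in $R$. Letting $\varepsilon\downarrow0$ proves \eqref{eq:regions} with $\epsilon_m=\E_\pi H_m$.
\end{proof}

\begin{proof}[Proof under Assumption~\ref{assm:A}(ii)]
We first prove \eqref{eq:long} for $V=W$. For $2q<t\le N$, let $F_t=\sum_{s\in R(2q)_t}W_s$. Let $F_t^*$ be the maximum of $|\sum_{s\in I}W_s|$ over intervals $I\subset[\max(1,t-\ell),t-2q]$. Both are $\F_{t-2q+1}$-measurable, $|F_t|\le F_t^*$, and $\E(F_t^*)^2\le C\ell\log^2N$ by \eqref{eq:gap} and \eqref{eq:rm}. Using \eqref{eq:forward} with $u=t-q$,
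\[
\sum_{R(2q)}W_sW_t=\sum_tF_tf_q(X_{t-q})+\sum_{j=0}^q\sum_tF_tD_{t-j,j}.
\]
Since $\|f_q\|_2\le N^{-10}\|h\|_2$, we have $\E\sum_tF_t^*|f_q(X_{t-q})|=O(N^{-8})$. So the first sum tends to zero almost surely, uniformly in $R$.

For each $j$, the sum $\sum_tF_tD_{t-j,j}$ is a martingale with variation at most
\[
Q_N=\sum_{i=0}^q\sum_t(F_t^*)^2e_{t-i}.
\]
By the ergodic theorem, eventually $(F_t^*)^2\le N^3$ and $e_{t-i}\le N$ in every term. By \eqref{eq:gap},
\[
\E\bigl[\min\{(F_t^*)^2,N^3\}\min\{e_{t-i},N\}\bigr]\le C\ell\log^2N+N^4\rho^{q-1}\le C\ell\log^2N .
\]
The series $\sum_N\log^{-2}N$ over powers of two converges. Markov's inequality and the Borel--Cantelli lemma therefore give $Q_N\le N\ell\log^5N$ eventually. By \eqref{eq:bt} and a union bound, each of the $q+1$ martingales is $O(\sqrt{N\ell}\log^3N)$, uniformly in $j$ and $R$. This proves \eqref{eq:long} for $W$. For $V=Y$, replace $f_j$ by $P^jh$ and $\delta_0$ by $0$. Then \eqref{eq:forward} holds for $Y_t$, the variable $e_r$ is still integrable, and the argument is unchanged.

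For \eqref{eq:regions} it remains to treat the pairs with $m\le t-s<2q$. For those with $|W_s|\le N^{1/4}$, expand $W_t$ by \eqref{eq:forward} with $u=s+1$. The martingale part has coefficients bounded by $2qN^{1/4}$, so it is $o(N)$ by Lemma~\ref{lem:mart}. Once $N^{1/4}\ge4q^2$, the other terms, together with the pairs having $|W_s|>N^{1/4}$, contribute at most $\sum_{s=1}^N\Xi_s$, where
\[
\Xi_s=|W_s|\sum_{j\ge m}\Bigl(|f_{j-1}(X_{s+1})|+|W_{s+j}|\,\mathbf 1\{|W_s|>j^2\}\Bigr).
\]
By \eqref{eq:gap}, $\E\Xi_0\le\epsilon_m:=\sum_{j\ge m}\bigl(2\rho^{j-1}\|h\|_2^2+j^{-2}\|h\|_2^3\bigr)$. The ergodic theorem completes the proof.
\end{proof}

\subsection{Uniform Convergence}

\begin{lemma}\label{lem:uniform}
Under Assumption~\ref{assm:A}, the following hold with probability 1.
\begin{enumerate}[(a)]
\item $\max_{m\le n^\alpha}\|\hat\Sigma_{m;n}-\Sigma_m\|\to0$.
\item $\sum_{i\le n^\alpha}\|\hat Z_{i;n}\|^2=O(\log^2n)$.
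\item If the chain is geometrically ergodic and $K=\lceil\log^{19}n\rceil$, then
\[
\max_{K\le m\le2K}\|\hat\Sigma_{m;n}-\hat\Sigma_{K;n}\|=O\bigl(\sqrt{K/n}\,\log^4n\bigr).
\]
\item $\hat\Sigma_\BM\to\Sigma$ simultaneously for all sequences $b_n\to\infty$ with $b_n=O(n^\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the matrices are symmetric, so by polarization it suffices to treat $h=v^\top(g-\theta)$. Let $C_j=C_{-j}=\sum_{t=1}^{n-j}Y_tY_{t+j}$ for $j\ge0$. Expanding the product in $\hat\gamma_{j;n}$ and using \eqref{eq:S} gives
\begin{equation}\label{eq:center}
\max_{0\le j<n}|n\hat\gamma_{j;n}-C_j|=O(\log^2n).
\end{equation}
So in (a)--(c) we may use $C_j/n$ in place of $\hat\gamma_{j;n}$.

(a) We first show that
\begin{equation}\label{eq:single}
\lim_{m\to\infty}\limsup_{n\to\infty}\max_{k\ge m}|C_k|/n=0 .
\end{equation}
Suppose that $h$ is bounded. For $k\ge m$, the sum $\sum_tY_{t-k}(Y_t-P^mh(X_{t-m}))$ telescopes into $m$ martingales with bounded differences. By \eqref{eq:bt}, it is $O(\sqrt{n\log n})$ uniformly in $k$. The rest of $C_k$ is at most $n(\|h\|_2\|P^mh\|_2+o(1))$ in absolute value, which proves \eqref{eq:single} for bounded $h$. In general, replacing $h$ by a bounded centered function $h'$ changes $C_k/n$ by at most $\|h-h'\|_2(\|h\|_2+\|h'\|_2)+o(1)$, uniformly in $k$. This proves \eqref{eq:single}.

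Apply Lemma~\ref{lem:regions} to the regions $\{(s,t):u\le s<t\le u',\ t-s\le k\}$ with $1\le u<u'\le N$ and $k\le3N^\alpha$. Expanding the square and using \eqref{eq:regions} with $m=1$ shows that $(\sum_{t\in I}W_t)^2=O(n)$, uniformly over intervals $I\subset[1,n]$ of at most $3n^\alpha$ integers.

Let $\bar W_0=Y_1/2$, $\bar W_n=Y_n/2$, and $\bar W_t=W_t$ for $0<t<n$. The sum of lag-$j$ products of $\bar W$ is $(C_{j-1}+2C_j+C_{j+1})/4$. Hence
\[
\sum_{|j|\le k}C_j=\sum_{0\le s,t\le n,\ |s-t|\le k}\bar W_s\bar W_t+\frac{C_k-C_{k+1}}2 .
\]
Let $m\le k\le3n^\alpha$. The terms with $s$ or $t$ in $\{0,n\}$ add up to $o(\sqrt n)O(\sqrt n)$. Of the others, those with $|s-t|\ge m$ add up to at most $n(8\epsilon_m+o(1))$ in absolute value. Those with $|s-t|<m$ add up to $n(\sigma_m^2+o(1))$, where
\[
\sigma_m^2=\sum_{|j|<m}\E W_0W_j\longrightarrow\sigma^2\qquad\text{as }m\to\infty .
\]
Together with \eqref{eq:single}, this gives
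\[
\lim_{m\to\infty}\limsup_{n\to\infty}\max_{m\le k\le3n^\alpha}\Bigl|\frac1n\sum_{|j|\le k}C_j-\sigma^2\Bigr|=0 .
\]
The ergodic theorem handles each fixed $k$, and $\Sigma_m\to\Sigma$. Part (a) follows.

(b) Let $\phi(\omega)=\sum_{t=1}^nY_te^{\mathrm it\omega}$. Then $|\phi|^2$ has Fourier coefficients $C_j$, and $(1+e^{-\mathrm i\omega})\phi(\omega)=2\sum_{t=0}^n\bar W_te^{\mathrm it\omega}$. By Parseval's identity and \eqref{eq:fourier},
\[
\sum_j(C_j+C_{j+1})^2\le\sup_\omega|(1+e^{-\mathrm i\omega})\phi(\omega)|^2\sum_{t=1}^nY_t^2=O(n^2\log^2n).
\]

(c) Apply \eqref{eq:long} with $V=Y$ to the regions $\{(s,t):1\le s<t\le n,\ 2K+2\le t-s\le2m+1\}$. They have width $O(\log^{19}N)$, and $K\ge q$ for large $n$.

(d) Write $a=a_n$ and $b=b_n$. For every set $E\subset[1,n+1]$ and every $\lambda>0$,
\[
\sum_{t\in E}Y_t^2\le\lambda|E|+\sum_{t=1}^{n+1}Y_t^2\mathbf 1\{Y_t^2>\lambda\}.
\]
So, on one event of probability 1, $\sum_{t\in E}Y_t^2=o(n)$ whenever $|E|=o(n)$. The same holds for $W$.

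Let $T_k$ and $T_k'$ be the sums of $Y_t$ and of $W_t$ over the $k$th batch, and expand $\sum_k(T_k')^2$. The pairs $s<t$ that share a batch form a region determined by $(a,b)$. For each integer $c$, these regions with $b\le cN^\alpha$ form a polynomial collection. By Lemma~\ref{lem:regions}, pairs with $|s-t|\ge m$ contribute at most $n(8\epsilon_m+o(1))$ in absolute value.

Pairs with $|s-t|<m$ contribute $n(\sigma_m^2+o(1))$. Indeed $ab/n\to1$, and the omitted pairs, which straddle two batches, involve only $O(ma)=o(n)$ indices. Letting $m\to\infty$ gives $n^{-1}\sum_k(T_k')^2\to\sigma^2$.

Finally, $T_k'-T_k=(Y_{kb+1}-Y_{(k-1)b+1})/2$, so $\sum_k(T_k'-T_k)^2=o(n)$. Centering at the sample mean changes the vector $(T_k)$ by a vector of squared norm $O(b\log^2n)=o(n)$, by \eqref{eq:S}. Since $b(a-1)/n\to1$, part (d) follows.
\end{proof}

\subsection{A Lower Bound on the Noise}

Let $J=\lceil\log^5n\rceil$. The next lemma does not use Assumption~\ref{assm:A}. The array $z$ is needed only for parallel chains, and is zero elsewhere.

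\begin{lemma}\label{lem:noise}
Let $(z_{i;n})$ be a bounded deterministic array of $d\times d$ matrices. With probability 1,
\[
\liminf_{n\to\infty}\ \inf_{A,I}\ \sqrt n\,\max_{i\in I}\bigl|\tr\bigl(A(\hat Z_{i;n}+z_{i;n})\bigr)\bigr|>0 .
\]
Here $A$ ranges over symmetric matrices with $\|A\|=1$, and $I$ over sets of $J$ consecutive integers in $[1,n^\alpha]$.
\end{lemma}

\begin{proof}
Write $y_t=g(X_t)-\theta$.

\emph{Step 1: conditionally independent blocks.} Let $E_w$ be the event that the matrix $\mathrm{Cov}(S_{w-1}\mid X_0,X_w)$ is singular. We claim that $\Pr(E_w)\to0$ as $w\to\infty$.

On $E_w$, the vector $S_{w-1}$ lies almost surely in an affine hyperplane that is a measurable function of $(X_0,X_w)$. Fix $k$ and let $S'=\sum_{t=k}^{w-k}y_t$, so that $S_{w-1}-S'$ is bounded in probability. Given $X_k,\dots,X_{w-k}$, the states $X_0$ and $X_w$ are independent, with laws $P^k(X_k,\cdot)$ and $P^k(X_{w-k},\cdot)$. Replacing them by independent draws from $\pi$ changes probabilities by at most $2\beta_k$, where $\beta_k=\int\|P^k(x,\cdot)-\pi\|_{\mathrm{TV}}\,\pi(dx)$. Thus
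\[
\Pr(E_w)\le2\beta_k+\sup_H\Pr\bigl(\mathrm{dist}(S',H)\le w^{1/4}\bigr)+o(1),
\]
with the supremum over deterministic affine hyperplanes. The supremum tends to zero, because $S'/\sqrt w$ has a nondegenerate normal limit and such convergence is uniform over half-spaces. Since $\beta_k\to0$, the claim follows.

Fix $w\ge2$ with $\Pr(E_w)<1/4$. Block $b$ consists of the times $bw+1,\dots,bw+w-1$, for $0\le b<n_w=\lfloor n/w\rfloor$. Call it \emph{free} if $\|y_t\|\le\lambda$ at all these times. Call it \emph{good} if it is free and the covariance matrix of its sum, given $X_{bw}$, $X_{(b+1)w}$ and the event that it is free, has all eigenvalues at least $c_0$.

As $\lambda\to\infty$, this matrix converges almost surely to the covariance given the two endpoints alone. So we can fix $\lambda$ and $c_0>0$ such that a block is good with probability greater than $3/4$. The stationary chain is mixing, so the ergodic theorem applies to the sequence of blocks. Hence eventually at least $3n_w/4$ blocks are good.

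Fix $n$. Condition on the states $X_{bw}$ for $0\le b\le n_w$, on which blocks are free, and on all $y_t$, $1\le t\le n$, outside the free blocks. The free blocks are then independent and bounded. Steps 2 and 3 take place under this conditional law, on the event that at least $3n_w/4$ blocks are good. The constants in these steps are deterministic and do not depend on $n$, $A$ or $I$.

\emph{Step 2: decoupling.} Fix $A$ and $I$. For $i\in I$ let
\[
Q_i=\sum_{\substack{1\le s<t\le n\\ t-s\in\{2i,2i+1\}}}y_s^\top Ay_t+n\tr(Az_{i;n}).
\]
Let $U$ and $V$ collect the free blocks of even and of odd index, and let $U'$ and $V'$ be independent copies. For any event depending on $(U,V)$, two applications of Cauchy--Schwarz show that the fourth power of its probability is at most the probability that it occurs for all of $(U,V)$, $(U',V)$, $(U,V')$ and $(U',V')$. This is the decoupling inequality used by \citet{costello2006}.

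Let $\tilde y_t$ be the difference between $y_t$ and its copy. For a pair $p=\{b,b'\}$ of free blocks of opposite parity, put $|p|=|b-b'|$ and
\[
\xi_i(p)=\sum_{s\in\text{block }b}\ \sum_{t\in\text{block }b'}\tilde y_s^\top A\tilde y_t\,\mathbf 1\bigl\{|t-s|\in\{2i,2i+1\}\bigr\}.
\]
In the alternating sum below, every term that does not involve both $U$ and $V$ cancels:
\[
Q_i(U,V)-Q_i(U',V)-Q_i(U,V')+Q_i(U',V')=\sum_p\xi_i(p).
\]
With $T=\sum_{i\in I}(\sum_p\xi_i(p))^2$, it follows that for every $c>0$,
\begin{equation}\label{eq:decouple}
\Pr\Bigl(\max_{i\in I}|Q_i|\le c\sqrt n\Bigr)^4\le\Pr(T\le16c^2nJ).
\end{equation}

\emph{Step 3: $T$ is at least of order $nJ$.} The blocks of $\tilde y$ are independent, symmetric and bounded. Each $\xi_i(p)$ is bounded, and it vanishes unless $2i$ is within $w$ of $w|p|$. Let
\[
\chi(p,p')=\sum_{i\in I}\xi_i(p)\xi_i(p'),\qquad T_0=\sum_p\chi(p,p).
\]
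Then $\chi(p,p')$ is bounded. It vanishes unless $|p|$ and $|p'|$ differ by at most 2 and lie in a fixed set of $O(J)$ values.

Suppose that both blocks of $p$ are good, and that all lags between them lie in $\bigcup_{i\in I}\{2i,2i+1\}$. Then $\sum_{i\in I}\xi_i(p)=\tilde S^\top A\tilde S'$, where $\tilde S$ and $\tilde S'$ are the two block sums of $\tilde y$. These are independent and centered, and their covariance matrices have eigenvalues at least $2c_0$. At most $w+1$ of the $\xi_i(p)$ are nonzero, so
\[
\E\chi(p,p)\ge\frac{\E(\tilde S^\top A\tilde S')^2}{w+1}\ge\frac{4c_0^2}{w+1}.
\]
For large $n$, at least $J/(2w)$ odd distances $r$ meet the condition on lags. For each of them $r=O(n^\alpha)$, and at least $n_w-r-n_w/2\ge n_w/4$ pairs at distance $r$ consist of two good blocks. Hence $\E T_0\ge4c_1nJ$ for a constant $c_1>0$. Changing one block changes $T_0$ by $O(J)$. The bounded differences inequality \citep{mcdiarmid1989} gives $\Pr(T_0<2c_1nJ)\le e^{-c_2n}$ for some $c_2>0$.

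Multiply the blocks of $\tilde y$ by independent fair signs $\varepsilon_b$. This leaves $T_0$ and the joint law of $(T,T_0)$ unchanged. With $\varepsilon_p=\varepsilon_b\varepsilon_{b'}$, the difference $T-T_0$ becomes
\[
\sum_{p\ne p'}\chi(p,p')\varepsilon_p\varepsilon_{p'},
\]
a polynomial of degree at most four in the signs. There are $O(n^2J)$ nonzero terms with $p$ and $p'$ disjoint, and each monomial arises from at most four of them. There are $O(nJ)$ nonzero terms in which $p$ and $p'$ share a block, and each monomial arises from $O(J)$ of them. The $L^2$ norm over the signs is therefore $O((n^2J+nJ^2)^{1/2})=O(n\sqrt J)$.

By Bonami's inequality \citep[Theorem~9.21]{odonnell2014}, for $k\ge2$ the $L^k$ norm of such a polynomial is at most $(k-1)^2$ times its $L^2$ norm. Taking $k=\lceil\log n\rceil$,
\[
\Pr(|T-T_0|>c_1nJ)\le\bigl(Ck^2/\sqrt J\bigr)^k\le\bigl(C/\sqrt{\log n}\bigr)^k .
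\]
If $16c^2<c_1$, the right side of \eqref{eq:decouple} thus decays faster than every power of $n$.

\emph{Step 4: union bound.} Remove the conditioning. Take a union bound over all $I$ and over a $1/n$-net of the matrices $A$, which has $O(n^{d^2})$ elements. By the Borel--Cantelli lemma and Step 1, eventually $\max_{i\in I}|Q_i|>c\sqrt n$ for all these $A$ and $I$. As in \eqref{eq:center}, $Q_i$ differs from $n\tr(A(\hat Z_{i;n}+z_{i;n}))$ by $O(\log^2n)$. Also $\|\hat Z_{i;n}\|\le2\tr\hat\zeta_{0;n}=O(1)$, so moving $A$ to the nearest point of the net changes the trace by $O(1/n)$. The lemma follows.
\end{proof}

\subsection{Arbitrary Initial Distributions}\label{sec:start}

Call a perturbation $\Delta_{j;n}$ of the matrices $\hat\zeta_{j;n}$ \emph{negligible} if, for some $\varepsilon>0$,
\[
\max_{j\le3n^\alpha}\|\Delta_{j;n}\|=O(n^{-1/2-\varepsilon})
\qquad\text{and}\qquad
\max_{k\le3n^\alpha}\Bigl\|\sum_{j=0}^k\Delta_{j;n}\Bigr\|\to0 .
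\]
By the triangle inequality, a negligible perturbation preserves the conclusions of Lemma~\ref{lem:uniform}(a)--(c) and Lemma~\ref{lem:noise}. Any perturbation that is uniformly $O(\log^2n/n)$ is negligible.

\begin{lemma}\label{lem:start}
The bound \eqref{eq:S} and Lemmas~\ref{lem:uniform} and \ref{lem:noise} hold for every initial distribution.
\end{lemma}

\begin{proof}
Fix the array $z$, and let $\mathcal S$ be the set of sequences $(y_t)_{t\ge1}$ for which all the conclusions hold. It is measurable, since Lemma~\ref{lem:uniform}(d) is equivalent to
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\max_{m\le b\le cn^\alpha}\|\hat\Sigma_\BM-\Sigma\|=0\qquad\text{for every integer }c\ge1,
\]
where $b$ is the batch size.

Take a sequence in $\mathcal S$ and add a fixed vector $x$ to one term $y_u$. This preserves \eqref{eq:S}. It changes $\sum_ty_ty_{t+j}^\top$ by $xy_{u+j}^\top$, plus a bounded term when $j<u$. By \eqref{eq:S}, the sum of these changes over any interval of lags in $[0,3n^\alpha]$ is $O(n^{\alpha/2}\log n)$. In view of \eqref{eq:center}, the change in $\hat\zeta_{j;n}$ is negligible. The vector of centered batch sums changes by $O(1)$ in Euclidean norm, which preserves Lemma~\ref{lem:uniform}(d).

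So $\mathcal S$ is unaffected by changing finitely many terms, and it defines a tail event. For any initial law $\mu$ and any $k$, its probabilities under $\mu$ and $\pi$ differ by at most $\|\mu P^k-\pi\|_{\mathrm{TV}}$. This tends to zero by Harris ergodicity.
\end{proof}

\section{Theoretical Results}

\subsection{Proof of Proposition~\ref{prop:sufficient}}\label{pf:sufficient}

\begin{proof}
(a) Gaussian tail bounds and a union bound show that the increments of $B$ over the intervals in \eqref{eq:increments} are uniformly $O(\sqrt{n^\alpha\log n})$. The approximation error is $O(\kappa(n))$. Both are $o(\sqrt n/\log^2n)$.

(b) It suffices to treat one coordinate $h$. Since $Y_n=o(n^{1/p})$, we may replace $Y$ by $W$. Choose $\tau>0$ such that $\tau':=\tau+\alpha/2+(1-\alpha)/p<1/2$, and let $m=\lceil N^\tau\rceil$. By \eqref{eq:forward},
\[
W_t=f_m(X_{t-m})+\sum_{j=0}^mD_{t-j,j}.
\]
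Every interval in $[1,N]$ of length at most $N^\alpha$ lies in one of $O(N^{1-\alpha})$ fixed stretches of length $2\lceil N^\alpha\rceil$. We have $\|D_{r,j}\|_p\le2\|h\|_p$. For each $j$ and each stretch, the inequalities of Doob and Burkholder bound the $L^p$ norm of the largest absolute sum of $D_{t-j,j}$ over a subinterval by $CN^{\alpha/2}$. So the largest contribution of all the martingale terms to any such interval has $L^p$ norm $O(N^{\tau'})$. It is therefore almost surely $o(\sqrt N/\log^2N)$.

For any interval $I$, \eqref{eq:fj} gives
\[
\E\Bigl(\sum_{t\in I}f_m(X_t)\Bigr)^2\le2|I|\sum_{k\ge0}|\langle f_m,P^kf_m\rangle_\pi|\le4|I|\sum_{j\ge m}\|f_j\|_2^2\le2|I|\sum_{j\ge m}\Gamma_j .
\]
By \eqref{eq:rm}, the probability that some interval sum of $f_m(X_{t-m})$ in $[1,N]$ exceeds $\varepsilon\sqrt N/\log^2N$ in absolute value is at most $C\varepsilon^{-2}\log^6N\sum_{j\ge m}\Gamma_j$. This is summable over powers of two, because $\sum_{j\ge2}\Gamma_j\log^7j<\infty$. The Borel--Cantelli lemma completes the proof.
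\end{proof}

\subsection{Proof of Theorem~\ref{thm:ise}}\label{pf:ise}

\begin{proof}
By Lemma~\ref{lem:start}, we may fix a path for which the conclusions of Lemma~\ref{lem:uniform}(a)--(c) and Lemma~\ref{lem:noise}, with $z=0$, hold. The rest of the argument is deterministic.

\emph{Parts (b) and (c).} Let $K=\lceil\sqrt n\log^{13}n\rceil$ for (b) and $K=\lceil\log^{19}n\rceil$ for (c). By Lemma~\ref{lem:uniform}(a), $\hat\Sigma_{m;n}\to\Sigma$ uniformly over $K\le m\le2K$. So $\psi_m=\log\det\hat\Sigma_{m;n}$ is defined on this range for large $n$. Suppose that, for infinitely many $n$, $\psi_m$ is nondecreasing on this range. We work along these $n$.

The range contains $\lfloor K/J\rfloor$ disjoint sets of the form $I=\{r+1,\dots,r+J\}$ with $r\ge K$. We claim that one of them satisfies
\begin{equation}\label{eq:flat}
\max_{m\in I}\Bigl(|\psi_m-\psi_r|+\|\hat\Sigma_{m;n}-\hat\Sigma_{r;n}\|^2\Bigr)=o(n^{-1/2}).
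\end{equation}
In case (b), we have $\psi_{2K}-\psi_K=o(1)$. By Lemma~\ref{lem:uniform}(b) and the pigeonhole principle, some $I$ has
\[
\psi_{r+J}-\psi_r+\sum_{i\in I}\|\hat Z_{i;n}\|^2=O(J\log^2n/K).
\]
By monotonicity and Cauchy--Schwarz, the left side of \eqref{eq:flat} is then $O(J^2\log^2n/K)=O(n^{-1/2}/\log n)$. In case (c), Lemma~\ref{lem:uniform}(c) bounds the squared norm in \eqref{eq:flat} by $O(K\log^8n/n)$. It also gives $\psi_{2K}-\psi_K=O(\sqrt{K/n}\log^4n)$, so some $I$ has
\[
\psi_{r+J}-\psi_r=O\bigl(J\log^4n/\sqrt{Kn}\bigr)=O\bigl((n\log n)^{-1/2}\bigr).
\]
This proves the claim in both cases.

Let $A=\hat\Sigma_{r;n}^{-1}$, which tends to $\Sigma^{-1}$. By Taylor's theorem,
\[
\psi_m-\psi_r=\tr\bigl(A(\hat\Sigma_{m;n}-\hat\Sigma_{r;n})\bigr)+O\bigl(\|\hat\Sigma_{m;n}-\hat\Sigma_{r;n}\|^2\bigr).
\]
Taking differences in $m$ and using \eqref{eq:flat} gives $\max_{i\in I}|\tr(A\hat Z_{i;n})|=o(n^{-1/2})$. This contradicts Lemma~\ref{lem:noise}.

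So for all large $n$, the determinant decreases somewhere between $K$ and $2K$. Since $\Sigma_m$ is positive-definite for large $m$, the index $s_n$ exists and is bounded for large $n$. Hence $t_n<2K$, and when $d=1$, $k_n<2K$.

\emph{Part (a).} By (b) and Lemma~\ref{lem:uniform}(a), it remains to show that $\Sigma_{t_n}\to\Sigma$ and, when $d=1$, that $\Sigma_{k_n}\to\Sigma$. Since $v^\top Z_iv=\int\lambda^{2i}(1+\lambda)\nu(d\lambda)$, the matrices $Z_i$, $i\ge1$, are positive semi-definite and have a common null space. If they vanish, then $\Sigma_m=\Sigma$ for all $m$ and we are done.

Suppose that they do not vanish. When $d=1$, each $\hat\Gamma_{i;n}$ has a positive limit, so $k_n\to\infty$. If $t_n$ does not tend to infinity, then $s_n=s$ and $t_n=m\ge s$ are constant along a subsequence. In the limit, $\Sigma_s$ is positive semi-definite, hence so is $\Sigma_m$, and $\det\Sigma_{m+1}\le\det\Sigma_m$.

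A null vector of $\Sigma_{m+1}=\Sigma_m+2Z_{m+1}$ would be a null vector of $\Sigma_m$ and of all $Z_i$ with $i\ge1$, and thus of $\Sigma$. So $\Sigma_{m+1}$ is positive-definite. As $Z_{m+1}$ is positive semi-definite and nonzero, $\det\Sigma_m<\det\Sigma_{m+1}$. This contradiction shows that $t_n\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Each coordinate of $g$ satisfies Assumption~\ref{assm:A}. By Theorem~\ref{thm:ise}(a), $\hat L_\ISE$ is eventually well defined and tends to $L$. By Lemmas~\ref{lem:uniform}(d) and \ref{lem:start}, $\hat\Sigma_\BM\to\Sigma$ along the realized sequence of batch sizes, so $\hat{\mathcal R}_\BM\to\mathcal R$. Hence $\hat\Sigma_\cc\to L\mathcal RL=\Sigma$ with probability 1.

Now assume the hypotheses of Theorem~\ref{thm:bv}. Since $b_n$ is increasing,
\[
n\Bigl(\frac{b_n}{2n}\Bigr)^c\le\sum_{k=n}^{2n}\Bigl(\frac{b_k}k\Bigr)^c=O(1).
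\]
Thus $b_n=O(n^{1-1/c})$, and $\kappa(n)=o(\sqrt{b_n})=o(\sqrt n/\log^2n)$. By Proposition~\ref{prop:sufficient}(a), Assumptions~\ref{assm:A} and \ref{assm:B} hold for any $\alpha$ with $\max\{1/2,1-1/c\}<\alpha<1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{pf:sharp}

\begin{proof}
Write $X_s=(x_s,Y_s)$. Use \eqref{eq:center}, and expand $W_{s+2i}$ by \eqref{eq:forward} with $u=s$. The coefficients of the martingale terms are bounded by 1. By Lemma~\ref{lem:mart}, uniformly in $1\le i\le\sqrt n$,
\begin{align*}
n\hat\Gamma_{i;n}&=2\sum_{s=1}^{n-2i-1}Y_sW_{s+2i}+O(\log^2n)\\
&=\sum_{s=1}^{n-2i-1}(2-x_s)(1-x_s)^{2i}+O(\sqrt n\log n).
\end{align*}
Each term of the last sum is nonnegative, and it is at least $1/2$ when $x_s\le1/(4i)$.

After the first move, the holding periods are independent and identically distributed, with mean length $(\beta+1)/\beta<2$. So eventually the first $\lfloor n/4\rfloor$ of them end before time $2n/3$. With probability at least $\frac34(4i)^{-\beta-1}$, a holding period has $x\le1/(4i)$ and lasts at least $i$ steps.

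For $i\le n^{1/(2\beta)}$ we have $ni^{-\beta-1}\ge n^{(\beta-1)/(2\beta)}$. Chernoff's bound and a union bound give a constant $c>0$ such that eventually, for all these $i$, at least $2cni^{-\beta-1}$ of the first $\lfloor n/4\rfloor$ holding periods are of this kind. Hence
\[
n\hat\Gamma_{i;n}\ge cni^{-\beta}-O(\sqrt n\log n).
\]
For $i\le n^{1/(2\beta)}/\log n$, the first term is at least $c\sqrt n\log^\beta n$, so eventually all these $\hat\Gamma_{i;n}$ are positive. Finally, $\Sigma_0=\gamma_0+2\gamma_1>0$, so eventually $s_n=0$ and $t_n=k_n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:parallel}}\label{pf:parallel}

\begin{proof}
Fix a coordinate of $g$, and average the ordinary sample auto-covariances of the $M$ chains. The conclusions of Lemma~\ref{lem:uniform}(a)--(c) hold for this average by the triangle inequality. To obtain that of Lemma~\ref{lem:noise}, condition on chains $2,\dots,M$. Then apply Lemmas~\ref{lem:noise} and \ref{lem:start} to the first chain, with $z_{i;n}$ equal to the sum of the $\hat\Gamma_{i;n}$ of the other chains. This array is bounded with probability 1.

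By \eqref{eq:S}, every $\bar g^{(m)}$ is within $O(\log n/\sqrt n)$ of $\theta$. So $\widehat B=O(\log^2n)$, while $\widehat W=O(1)$. As in \eqref{eq:center}, both pooled auto-covariance sequences then differ from the average by $O(\log^2n/n)$, uniformly in the lag. This is negligible. The deterministic argument of Appendix~\ref{pf:ise} therefore applies to both, and gives $\hat L_{\text{G-ISE}}\to L$ and $\hat L_{\text{STAN-ISE}}\to L$.

Centering at $\bar{\bar g}$ instead of $\bar g^{(m)}$ changes the vector of centered batch sums of the $m$th chain by a vector of squared norm $O(b_n\log^2n)=o(n)$. By Lemmas~\ref{lem:uniform}(d) and \ref{lem:start}, the pooled batch-means estimator tends to $\Sigma$. Thus $\hat{\mathcal R}_{\text{G-BM}}\to\mathcal R$, and the result follows.
\end{proof}

\end{document}
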